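# Optimal $k$-Nearest Neighbour Search via Sorted Lists: Continuous Indexing Gains Exactly One Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Many indices for $k$-nearest neighbour search keep a few copies of each point in an array and answer a query by scanning a few stretches of it. Space partitioning fixes these stretches in advance, whereas continuous indexing lets the query choose them. We determine the best performance of both strategies up to logarithmic factors. Suppose there are $n$ points, $b$ copies per point and $a$ scans per query, the intrinsic dimensionality is $d'\ge ab$, and the failure probability is $\epsilon\ge0$. Put $\Lambda=\min\{(n/k)^{1/d'},\epsilon^{-1/(ab)}\}$. The optimal number of entries read is $k\Lambda^{d'-ab}$ for continuous indexing and $k\Lambda^{d'-ab+1}$ for space partitioning. The upper bounds hold in every metric space and assume bounded growth only around the query. The lower bounds hold for every integer $d'$ and all $k$ above a constant, even against randomized, data-dependent indices. They rest on a new waist inequality for orderings of a grid.

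## 1 Introduction

Retrieving the $k$ points of a dataset that are closest to a query is a basic operation in learning and search. On large datasets, its cost depends heavily on how the points are arranged in storage. A good arrangement stores each point only a few times and lets each query find its neighbours in a few short sequential scans. Hash tables and inverted files do this by partitioning space into cells, each of which is read in full or not at all.

Li and Malik (2016) argued that partitioning is itself an obstacle. Their alternative, dynamic continuous indexing (DCI), sorts the points along several random directions and scans outwards from the query in each list. For intrinsic dimensionality $d'>1$, their bound on the number of entries read is $O(k(n/k)^{1-1/d'})$. This leaves two questions open. How much can a given number of sorted lists achieve? And how much is really gained by giving up partitions?

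In this paper, we answer both. For $b$ copies per point, $a$ scans per query and failure probability $\epsilon$, define

$$\Lambda=\min\left\{(n/k)^{1/d'},\ \epsilon^{-1/(ab)}\right\}.$$

For integer $d'\ge ab$, we show that the optimal number of entries read is as follows, up to factors polylogarithmic in $\Lambda$.

| | Any $0\le\epsilon\le1/2$ | No failures |
|---|---|---|
| Continuous indexing | $k\Lambda^{d'-ab}$ | $k(n/k)^{1-ab/d'}$ |
| Space partitioning | $k\Lambda^{d'-ab+1}$ | $k(n/k)^{1-(ab-1)/d'}$ |

Copies and scans matter only through their product. The resources of $m$ sorted lists therefore give the exponent $1-m^2/d'$ in place of $1-1/d'$, with no failures, and $m=\lceil\sqrt{d'}\rceil$ is exactly the point at which the polynomial dependence on $n$ disappears. Below the threshold $ab=d'$, the price of high recall on a large dataset is $\epsilon^{-(d'/(ab)-1)}$. Finally, continuous indexing is provably better than every partitioning scheme with the same resources, and its advantage is exactly one dimension.

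We treat $a$, $b$ and $d'$ as constants, and the hidden factors are at least exponential in $d'$. The limits $a$ and $b$ apply to every query and every point, rather than on average. Our general construction is static, and it locates its scans by one approximate search among at most $n/k$ representative points, which is not counted in the table. For Euclidean data with a known search radius, we also give a fully dynamic version that needs no such step.

## 2 Related Work

Methods based on space partitioning include locality-sensitive hashing (Indyk & Motwani, 1998) and inverted files (Jégou et al., 2011). Andoni et al. (2017) found the optimal hashing tradeoff for approximate search in high dimensions, where the numbers of probes and copies may be polynomial in $n$. For data of low intrinsic dimensionality, exact search is possible with metric skip lists (Karger & Ruhl, 2002) and cover trees (Beygelzimer et al., 2006), which place no constant limit on random accesses. Prioritized DCI (Li & Malik, 2017) lowers the exponent for distance evaluations to $1-m/d'$, but its exponent for list entries remains $1-1/d'$.

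Our cost model is a variant of indexability (Hellerstein et al., 2002), which Goswami et al. (2020) applied to high-dimensional nearest neighbours. Asano et al. (1997) counted contiguous scans along space-filling curves. Orderings also support approximate search (Chan, 1998; Chan et al., 2020), and we use the diagonally shifted grids from that line of work.

A quadratic phenomenon was recently found for tree covers. Petruschka et al. (2026) convert a Ramsey cover by $M$ trees into an ordinary cover by $O(\sqrt M)$ trees. This gives distortion $n^{O(1/m^2)}\log n$ with $m$ trees, matching the lower bound of Chen et al. (2026) up to the constant in the exponent. Our grouping step is a square-root saving of the same kind and goes back to grid quorum systems (Maekawa, 1985). Those papers bound distortion, whereas we bound the number of points read and obtain exact exponents. We also borrow from volume-respecting embeddings and their use for graph bandwidth (Feige, 2000; Rao, 1999).

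The closest lower bound is due to Karasev (2013) and Matdinov (2013): every $M$-colouring of a $d$-dimensional grid of side $N$, with diagonals, has a monochromatic component of size $\Omega(N^{d-M+1})$. This essentially settles error-free partitioning when $\min(a,b)=1$. It does not give the sharp bound for orderings, since a large component may have a good ordering. In that direction, Berger et al. (2018) showed that a three-dimensional grid with diagonals cannot be split into two parts of bounded treewidth. We adapt the filling argument of Gromov (2010) and Karasev, and add two steps. One passes from partitions to orderings, and the other produces the product $ab$.

## 3 Algorithm

Let $D$ be a set of $n$ points in a metric space with distance $\rho$.

**Definition 1.** An *$(a,b)$-index* is an array in which each point of $D$ appears at most $b$ times, together with a rule that assigns to each query at most $a$ intervals of the array, called *scans*. Both may be randomized and may depend arbitrarily on $D$. The *cost* is the largest number of entries that a query can read. In a *partition index*, the array is divided in advance into buckets and every scan is a whole bucket. An index without this restriction is called *continuous*.

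By concatenation, DCI with $m$ lists in total is a continuous $(m,m)$-index, and hashing with $m$ tables is a partition $(m,m)$-index.

Throughout, $M=ab$ and $x_+=\max(x,0)$. We set $\chi=M$ for the continuous variant of the algorithm and $\chi=M-1$ for the partition variant. For $0<\epsilon\le1/2$, the parameters are

$$J=\lceil d'\rceil+M+2,\qquad L=2J(10M+1)(3/\epsilon)^{1/M},\qquad \tau=c_0\sqrt{\ln(2/\epsilon)},$$

where $c_0$ is a sufficiently large constant.

Each data point and each query receives a *signature* $y\in\mathbb R^{M\times J}$, defined in Sections 3.3 and 3.4. Row $j$ of a signature lies in a cube of side $L$, at some depth:

$$\mathrm{cube}_j(y)=(\lfloor y_{ji}/L\rfloor)_{i\le J},\qquad \pi_j(y)=\min_i \operatorname{dist}(y_{ji},L\mathbb Z).$$

Let $z(y)=(\pi_j(y)-\pi_M(y))_{j<M}\in\mathbb R^{M-1}$.

For $g=0,\dots,M-1$, *tiling* $g$ divides $\mathbb R^{M-1}$ into half-open cubical tiles with corners in $10g\mathbf 1+10M\mathbb Z^{M-1}$. The *margin* of $y$ in a tiling is the distance from $z(y)$ to the boundary of its tile. If $M=1$, there is one tile and the margin is infinite. A tile with lowest corner $e$ *nominates* the first index $j$ at which $(e,0)\in\mathbb R^M$ is largest. Define

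$$\mathrm{bucket}_g(y)=\big(g,\ \text{the tile of tiling } g\text{ containing } z(y),\ \mathrm{cube}_j(y)\big),$$

where $j$ is nominated by that tile. Finally, divide the $M$ tilings into $b$ groups of size $a$.

**Algorithm 1** (construction)

1. For each data point, with signature $y$, and each group, find the tiling $g$ of that group in which $y$ has the largest margin.
2. Store a copy of the point with key $(\mathrm{bucket}_g(y),\pi_M(y))$.
3. Keep all copies in lexicographic order of their keys.

**Algorithm 2** (retrieval)

1. Given the signature $y$ of the query, select the group containing the tiling in which $y$ has the largest margin.
2. For each tiling $g$ of that group, scan the entries in $\mathrm{bucket}_g(y)$. The partition variant reads all of them. The continuous variant reads those whose last key component is within $1$ of $\pi_M(y)$.
3. Return the $k$ closest points read.

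Both variants are $(a,b)$-indices, and a query reads each point at most once. The buckets can be pictured as thin shells inside large cubes. Thin shells keep scans short, while large cubes make failures rare.

### 3.1 Properties of the Keys

We say that $y$ *reads* $y'$ if a query with signature $y$ reads a data point with signature $y'$. We call $y$ *deep* if $\max_j\pi_j(y)>10M+1$.

**Lemma 2.** *If $y$ is deep and $\|y-y'\|_\infty\le1$, then $y$ reads $y'$. If the entries of $y$ are independent and uniform modulo $L$, then $y$ is deep with probability at least $1-\epsilon/3$.*

*Proof.* Each of the $M-1$ coordinates of $z(y)$ is at distance less than $5$ from the walls of at most one tiling. So $y$ has margin at least $5$ in some tiling, and hence in a tiling of the group it selects. Since $\|z(y)-z(y')\|_\infty\le2$, the tiling $g$ that $y'$ chooses from this group gives $y'$ margin at least $3$. Therefore $z(y)$ and $z(y')$ share a tile of tiling $g$.

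The index $j$ nominated by this tile satisfies $\pi_j(y)\ge\max_i\pi_i(y)-10M>1$, so $\mathrm{cube}_j(y)=\mathrm{cube}_j(y')$. Also $|\pi_M(y)-\pi_M(y')|\le1$. Hence $y$ reads $y'$ in both variants.

For the second claim, each row independently has depth at most $10M+1$ with probability at most $2J(10M+1)/L=(\epsilon/3)^{1/M}$. ∎

Next we bound the chance of reading a distant point. Let

$$\kappa(s)=s^{-\chi}\min(1,L/s)^{d'+1}.$$

**Lemma 3.** *Fix $y$. If the entries of $y'$ are independent Gaussians with arbitrary means and standard deviations at least $s$, then $y$ reads $y'$ with probability $O(\kappa(s))$.*

*Proof.* Put $\eta=1/\min(s,L)$. The density of each entry is unimodal and at most $1/s$, so its density modulo $L$ is at most $1/s+1/L$. Its distance to $L\mathbb Z$ therefore falls in any given interval of length $O(1)$ with probability $O(\eta)$. By a union bound, the same holds for the depth of each row.

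If $y$ reads $y'$, then $\mathrm{cube}_j(y')=\mathrm{cube}_j(y)$ for some $j$. For a fixed $j$, this has probability at most $\min(1,L/s)^{J-1}$. The continuous variant also requires $|\pi_j(y')-\pi_j(y)|\le10M+1$. Applying the previous paragraph to the entry that attains the depth, and the cube constraint to the other entries, bounds the joint probability by $O(\eta)\min(1,L/s)^{J-1}$.

Given row $j$, sharing a tile confines the depth of each of the other $M-1$ rows to an interval of length $40M$. The total probability is thus $O(\eta^\chi\min(1,L/s)^{J-1})$. This is $O(\kappa(s))$ because $J-1-\chi\ge d'+1$. ∎

### 3.2 Data Density

Let $B_x(r)$ be the set of data points within distance $r$ of $x$. Let $r_k(x)$ be the least $r$ with $|B_x(r)|\ge k$, and put $\mathcal N(x)=B_x(r_k(x))$. Fix a constant $C\ge1$.

**Definition 4.** A query $q$ is *regular* if $|B_q(t\,r_k(q))|\le Ckt^{d'}$ for all $t\ge1$.

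In Li and Malik's terminology, $D$ has local relative sparsity $(k,\gamma)$ at $q$ if $|B_q(\gamma r)|\le2|B_q(r)|$ whenever $|B_q(r)|\ge k$. Barring ties at the $k$-th distance, this makes $q$ regular with $C=2$ and $d'=1/\log_2\gamma$. We assume nothing about balls centred elsewhere. Hidden constants depend only on $a$, $b$, $C$ and $d'$.

### 3.3 Data-Independent Version

Suppose $D\subset\mathbb R^d$ and a search radius $r$ is given. Assign to each $x\in\mathbb R^d$ the signature

$$y_{ji}(x)=\langle u_{ji},x\rangle/(\tau r)+U_{ji},$$

where the $u_{ji}$ are standard Gaussian vectors, the $U_{ji}$ are uniform on $[0,L)$, and all are independent. Store the keys in a balanced search tree. The remaining results are proved in the supplementary material.

**Theorem 5.** *Suppose $|B_q(tr)|\le Ckt^{d'}$ for all $t\ge1$. Each point of $B_q(r)$ is read with probability at least $1-\epsilon$, and the expected number of entries read is at most*

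$$w=O\big(k\,\epsilon^{-(d'-\chi)_+/M}\log^{O(1)}(2/\epsilon)\big).$$

*The query takes $O(dw+\log n)$ expected time. Insertions and deletions take $O(d+\log n)$ time, and the index uses $O(n+d)$ space beyond the data.*

### 3.4 Data-Dependent Version

In general, $r_k(q)$ varies with the query and there are no coordinates to project. We therefore build signatures from a graph on which all regular queries have the same scale.

Process the data points in increasing order of $r_k$. Make $v$ an *anchor* if $\mathcal N(v)$ is disjoint from $\mathcal N(u)$ for all earlier anchors $u$. There are at most $n/k$ anchors, and each data point $p$ has an anchor $v(p)$ within distance $2r_k(p)$.

Put $C'=30^{d'}C$. Call a radius $\lambda$ *admissible* at $v$ if $|B_v(t\lambda)|\le C'kt^{d'}$ for all $t\ge1$. The graph $G$ joins two anchors if their distance is admissible at both. A point $p$ is *active* if $\rho(p,v(p))$ is admissible at $v(p)$.

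**Lemma 6.**

*(a) Each anchor is assigned at most $C'k$ active points.*

*(b) Every ball of radius $h\ge1$ in $G$ has at most $C_1h^{d'}$ vertices, where $C_1=3^{d'}C'$.*

*(c) If $q$ is regular and $u$ is a $2$-approximate nearest anchor of $q$, then every $p\in\mathcal N(q)$ is active, and $v(p)$ is equal or adjacent to $u$.*

Each component of $G$ gets its own part of the array, so we may assume that $G$ is connected. The following process replaces random projection.

**Lemma 7.** *There is a centred Gaussian process $(\xi_v)$ on the anchors with $\operatorname{Var}(\xi_u-\xi_v)=O(1)$ on edges and the following property. If $v$ is at graph distance $h\ge1$ from a set $S$, then the conditional standard deviation of $\xi_v$ given $\xi|_S$ is at least $h/(4\log_2^2(2h))$.*

Give anchor $v$ the signature $y_{ji}(v)=\xi_v^{(ji)}/\tau+U_{ji}$, using independent copies of the process. An active point $p$ uses the signature of $v(p)$. Inactive points are stored once, at the end of the array. A query uses the signature of a $2$-approximate nearest anchor, chosen without looking at the signatures. If its scans would exceed the cost bound below, it reads nothing and fails.

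**Theorem 8.** *Let $D$ be any set of $n$ points in a metric space, $1\le k\le n$ and $0\le\epsilon\le1/2$. In expected polynomial time, one can build an $(a,b)$-index of either kind with cost*

$$O\big(k\Lambda^{(d'-\chi)_+}\log^{O(1)}(2\Lambda)\big)$$

*such that each regular query $q$ reads all of $\mathcal N(q)$ with probability at least $1-\epsilon$.*

## 4 Lower Bound

We now show that these exponents are optimal. The main tool is a waist inequality for labellings of a grid. Labels will represent positions in the array, and a star will mark a place where the index fails.

**Theorem 9.** *For integers $1\le M\le d$, there is $c>0$ with the following property. Let $N\ge2$, and let $\phi:\{0,\dots,N\}^d\to\mathbb Z\cup\{*\}$ take the value $*$ at most $cN^{d-M}$ times.*

*(a) If the corners of every unit cube take at most $M$ integer values, then some integer is taken at least $cN^{d-M+1}$ times.*

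*(b) If the integer values on every unit cube can be covered by $M$ pairs $\{t,t+1\}$, then some integer is taken at least $cN^{d-M}/\log N$ times.*

Without stars, part (a) is the theorem of Karasev and Matdinov. Applying it to the labelling in part (b) would give only the exponent $d-2M+1$. To obtain the sharp exponent, we cut the integer line at sparse positions chosen so that few cubes are affected by several cuts.

An averaging argument turns any $(a,b)$-index into such a labelling with $M=ab$.

**Theorem 10.** *For every integer $d\ge ab$, there is $k_0$ with the following property. Let $D=\{0,\dots,n^{1/d}-1\}^d\subset\mathbb R^d$, $k_0\le k\le n$ and $0\le\epsilon\le1/2$. Every $q\in D$ is regular with $d'=d$ and $C=(5\sqrt d)^d$. Suppose that on a uniformly random query from $D$, an $(a,b)$-index misses at most $\epsilon k$ of the $k$ nearest neighbours in expectation, with ties broken in its favour. Then its cost is*

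$$\Omega\big(k\Lambda^{d-ab}/\log(2\Lambda)\big).$$

*If it is a partition index, its cost is $\Omega(k\Lambda^{d-ab+1})$.*

The hypothesis asks only for average recall $1-\epsilon$, which is weaker than the guarantee of Theorem 8.

## 5 Conclusion

We determined how many entries an index must read, as a function of its copies, its scans, its failure probability and the intrinsic dimensionality. Copies and scans multiply, and continuous indexing gains exactly one dimension over space partitioning. The optimal exponents for fractional $d'$ remain open, as does the problem of maintaining the data-dependent index under updates.

## References

Andoni, A., Laarhoven, T., Razenshteyn, I., and Waingarten, E. Optimal hashing-based time–space trade-offs for approximate near neighbors. *SODA*, 2017.

Asano, T., Ranjan, D., Roos, T., Welzl, E., and Widmayer, P. Space-filling curves and their use in the design of geometric data structures. *Theoretical Computer Science*, 1997.

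Berger, E., Dvořák, Z., and Norin, S. Treewidth of grid subsets. *Combinatorica*, 2018.

Beygelzimer, A., Kakade, S., and Langford, J. Cover trees for nearest neighbor. *ICML*, 2006.

Chan, T. M. Approximate nearest neighbor queries revisited. *Discrete & Computational Geometry*, 1998.

Chan, T. M., Har-Peled, S., and Jones, M. On locality-sensitive orderings and their applications. *SIAM Journal on Computing*, 2020.

Chen, Y., Huang, S., Tan, Z., and Xu, H. Improved lower bounds on tree covers. arXiv:2607.27264, 2026.

Feige, U. Approximating the bandwidth via volume respecting embeddings. *Journal of Computer and System Sciences*, 2000.

Goswami, M., Jacob, R., and Pagh, R. On the I/O complexity of the k-nearest neighbor problem. arXiv:2002.04870, 2020.

Gromov, M. Singularities, expanders and topology of maps. Part 2. *Geometric and Functional Analysis*, 2010.

Hellerstein, J., Koutsoupias, E., Miranker, D., Papadimitriou, C., and Samoladas, V. On a model of indexability and its bounds for range queries. *Journal of the ACM*, 2002.

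Indyk, P. and Motwani, R. Approximate nearest neighbors: towards removing the curse of dimensionality. *STOC*, 1998.

Jégou, H., Douze, M., and Schmid, C. Product quantization for nearest neighbor search. *IEEE TPAMI*, 2011.

Karasev, R. An analogue of Gromov's waist theorem for coloring the cube. *Discrete & Computational Geometry*, 2013. arXiv:1109.1078.

Karger, D. and Ruhl, M. Finding nearest neighbors in growth-restricted metrics. *STOC*, 2002.

Li, K. and Malik, J. Fast k-nearest neighbour search via Dynamic Continuous Indexing. *ICML*, 2016.

Li, K. and Malik, J. Fast k-nearest neighbour search via Prioritized DCI. *ICML*, 2017.

Maekawa, M. A √N algorithm for mutual exclusion in decentralized systems. *ACM Transactions on Computer Systems*, 1985.

Matdinov, M. Size of components of a cube coloring. *Discrete & Computational Geometry*, 2013. arXiv:1111.3911.

Petruschka, A., Petruschka, N., and Tzalik, E. Almost tight bounds for tree covers. arXiv:2611.36129, 2026.

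Rao, S. Small distortion and volume preserving embeddings for planar and Euclidean metrics. *SoCG*, 1999.

---

# Supplementary Material

We begin with three auxiliary lemmas and then prove the stated results in order. Write $s(h)=h/(4\tau\log_2^2(2h))$.

**Lemma 11.** *Let $1\le\nu\le\infty$. Suppose a finite multiset of reals $h\ge1$ has at most $\mu\min(H,\nu)^{d'}$ elements in $[H,2H)$ for every $H\ge1$. Then*

$$\sum_h\kappa(s(h))=O\big(\mu\min(L,\nu)^{(d'-\chi)_+}\log^{O(1)}L\big).$$

*Proof.* Put $P_H=4\tau\log_2^2(4H)$. For $h\in[H,2H)$, we have $\kappa(s(h))\le\kappa(H/P_H)\le P_H^{\chi+d'+1}\kappa(H)$. Moreover,

$$\min(H,\nu)^{d'}\kappa(H)\le\min(L,\nu)^{(d'-\chi)_+}\min(1,L/H).$$

For $H\le L$, this follows from $H^{-\chi}\le\min(H,\nu)^{-\chi}$. For $H>L$, use $\min(H,\nu)\le(H/L)\min(L,\nu)$. Finally, the sum of $P_H^{\chi+d'+1}\min(1,L/H)$ over $H=1,2,4,\dots$ is polylogarithmic in $L$. ∎

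The next two lemmas adapt Karasev's proof. Divide $[0,N]^d$ into unit cubes. A *$j$-cochain* $\alpha$ is a function from their $j$-dimensional faces to $\mathbb F_2$, extended additively to sums of faces. Let $|\alpha|$ be the size of its support, and put $\|\alpha\|=N^{j-d}|\alpha|$. Define $\delta\alpha(\sigma)=\alpha(\partial\sigma)$.

**Lemma 12.** *If $j\ge1$ and $\alpha$ is a $j$-cochain with $\delta\alpha=0$, then $\alpha=\delta\beta$ for some $\beta$ with $\|\beta\|\le\|\alpha\|$.*

*Proof.* We need $|\beta|\le N|\alpha|$. Use induction on $d$, the case $d<j$ being trivial. Call a face horizontal if the last coordinate is constant on it, and vertical otherwise. Let the support of $\alpha$ contain $n_h$ horizontal and $n_v$ vertical faces.

Choose a height $t$ at which the restriction $\alpha_t$ satisfies $|\alpha_t|\le n_h/(N+1)$. By induction, $\alpha_t=\delta\beta'$ with $|\beta'|\le N|\alpha_t|$. Let $\beta$ vanish on vertical faces, and set

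$$\beta(\sigma\times\{t'\})=\beta'(\sigma)+\alpha(\sigma\times[t,t']),$$

where $[t,t']$ is the sum of the unit segments between $t$ and $t'$.

On vertical faces, $\delta\beta=\alpha$ by cancellation. On a horizontal face $\sigma\times\{t'\}$, the value of $\delta\beta$ is $\alpha(\sigma\times\{t\})+\alpha(\partial\sigma\times[t,t'])$. This equals $\alpha(\sigma\times\{t'\})$ because $\delta\alpha=0$. Finally, $|\beta|\le(N+1)|\beta'|+Nn_v\le N|\alpha|$. ∎

**Lemma 13.** *Label $\{0,\dots,N\}^d$ arbitrarily, and let $m(Q)$ be the number of distinct labels on the corners of a unit cube $Q$. For some label $\ell$,*

$$\sum_{Q\text{ has a corner labelled }\ell}N^{m(Q)-1-d}\ \ge\ c_d,$$

*where $c_d>0$ depends only on $d$.*

*Proof.* Regard each set of $j+1$ labels as a $j$-simplex. We assign to each $j$-face $\sigma$ a mod 2 sum $\Phi(\sigma)$ of $j$-simplices that use only labels of $\sigma$, such that $\partial\Phi(\sigma)=\Phi(\partial\sigma)$. A vertex is sent to its label. Inductively, $\Phi(\partial\sigma)$ is a reduced cycle in the full simplex on the labels of $\sigma$. It is therefore a boundary there, which defines $\Phi(\sigma)$.

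For a nonempty set $S$ of labels, let $\alpha_S(\sigma)$ be the coefficient of $S$ in $\Phi(\sigma)$. Then $\alpha_S$ is an $(|S|-1)$-cochain, and

$$\delta\alpha_S=\sum_{\ell\notin S}\alpha_{S\cup\{\ell\}},\qquad \sum_\ell\alpha_{\{\ell\}}=1.$$

Set $\beta_S=\gamma_S=0$ for $|S|>d+1$. Working downwards in $|S|$, define

$$\gamma_S=\alpha_S+\sum_{\ell\notin S}\beta_{S\cup\{\ell\}},$$

and for $|S|\ge2$ choose $\beta_S$ with $\delta\beta_S=\gamma_S$ and $\|\beta_S\|\le\|\gamma_S\|$. Lemma 12 permits this because

$$\delta\gamma_S=\sum_{\ell\notin S}\big(\alpha_{S\cup\{\ell\}}+\gamma_{S\cup\{\ell\}}\big)=\sum_{\ell\notin S}\ \sum_{\ell'\notin S\cup\{\ell\}}\beta_{S\cup\{\ell,\ell'\}}=0.$$

In particular, each $\gamma_{\{\ell\}}$ is a constant function on the grid. These functions sum to $1$, since every $\beta_{\{\ell,\ell'\}}$ occurs twice. Hence some $\gamma_{\{\ell\}}$ is identically $1$. Unrolling the recursion gives

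$$1\le\|\gamma_{\{\ell\}}\|\le d!\sum_{S\ni\ell}\|\alpha_S\|.$$

A pair $(S,\sigma)$ with $\alpha_S(\sigma)\neq0$ contributes $N^{|S|-1-d}$ to the sum. Charge it to a unit cube $Q\supseteq\sigma$. This cube carries all labels in $S$, so the charge is at most $N^{m(Q)-1-d}$. Each cube is charged at most $3^d2^{2^d}$ times. ∎

### Proof of Theorem 5

For $p\in B_q(r)$, the entries of $y(p)-y(q)$ are centred Gaussians with standard deviation at most $1/\tau$. For large $c_0$, all lie in $[-1,1]$ with probability at least $1-\epsilon/3$. Lemma 2 now gives the first claim.

Whether one signature reads another is unchanged when both are translated by the same element of $L\mathbb Z^{M\times J}$. The residue of $y(q)$ modulo $L$ is independent of the vectors $u_{ji}$, and we condition on it. By Lemma 3, a point at distance $hr$ from $q$, with $h\ge1$, is read with probability $O(\kappa(h/\tau))=O(\kappa(s(h)))$. At most $Ck$ points have $h<1$. Lemma 11 with $\mu=O(k)$ and $\nu=\infty$ gives the bound $w$.

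A signature takes $O(d)$ time to compute. Each operation makes a constant number of tree searches or updates, and each entry read requires one distance computation. The index stores $bn$ keys and $MJ$ vectors. ∎

### Proof of Lemma 6

(a) Apply admissibility, with $t=1$, to the farthest active point assigned to the anchor.

(b) Take a breadth-first tree of the ball, and assume it has an edge. Let $\lambda$ be the largest $\rho$-length of a tree edge, and let $x$ be an endpoint of that edge. Every vertex $v$ of the tree is within distance $2h\lambda$ of $x$.

A tree neighbour $v'$ of $v$ lies in $\mathcal N(v')$, and so lies outside $\mathcal N(v)$. Hence $r_k(v)<\lambda$. The sets $\mathcal N(v)$ are thus disjoint subsets of $B_x(3h\lambda)$, each of size at least $k$. Since $\lambda$ is admissible at $x$, there are at most $C'(3h)^{d'}$ of them.

(c) Put $r=r_k(q)$ and let $p\in\mathcal N(q)$. Then $r_k(p)\le2r$, so $\rho(p,v(p))\le4r$, $\rho(q,v(p))\le5r$ and $\rho(q,u)\le10r$. If $\rho(q,x)\le10r$ and $\lambda\le20r$, then $B_x(t\lambda)\subseteq B_q(30tr)$ for $t\ge1$, so $\lambda$ is admissible at $x$. Apply this to the radii $\rho(p,v(p))\le4r$ and $\rho(u,v(p))\le15r$. ∎

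### Proof of Lemma 7

Let $\rho_G$ denote graph distance. For each $H=2^\ell$ between $1$ and the number of anchors, put $A=1+\sqrt{2C_1H^{d'}}$ and define a vector indexed by the anchors:

$$f_{\ell,v}(x)=\max\big(1,A^{1-\rho_G(v,x)/H}\big)-1.$$

It is supported within distance $H-1$ of $v$, and its Euclidean norm is at least $A-1$.

For an edge $uv$, the logarithms of $1+f_{\ell,u}(x)$ and $1+f_{\ell,v}(x)$ differ by at most $(\ln A)/H$. Hence

$$|f_{\ell,u}(x)-f_{\ell,v}(x)|\le\frac{\ln A}{H}\big(1+f_{\ell,u}(x)+f_{\ell,v}(x)\big).$$

The two supports together have at most $(A-1)^2$ elements, so

$$\|f_{\ell,u}-f_{\ell,v}\|_2\le\frac{3\ln A}{H}\max\big(\|f_{\ell,u}\|_2,\|f_{\ell,v}\|_2\big).$$

The corresponding unit vectors $\hat f_{\ell,u}$ and $\hat f_{\ell,v}$ are therefore within distance $6(\ln A)/H=O((\ell+1)2^{-\ell})$.

With independent standard Gaussian vectors $g_\ell$, define

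$$\xi_v=\sum_\ell\frac{2^\ell}{(\ell+1)^2}\langle g_\ell,\hat f_{\ell,v}\rangle.$$

The variance across an edge is $\sum_\ell O((\ell+1)^{-2})=O(1)$.

Given $v$ and $S$ at distance $h$, take the largest $\ell$ with $2^{\ell+1}\le h+1$. The support of $f_{\ell,v}$ is disjoint from that of $f_{\ell,x}$ for every $x\in S$. So term $\ell$ of $\xi_v$ is jointly independent of its other terms and of $\xi|_S$. That term has standard deviation $2^\ell/(\ell+1)^2\ge h/(4\log_2^2(2h))$. ∎

### Proof of Theorem 8

First suppose $\epsilon\ge k/(2n)$, so that $\log L=O(\log(2\Lambda))$. Fix an anchor $u$. Its degree is $O(1)$. For large $c_0$, Lemma 7 shows that with probability at least $1-\epsilon/3$, all its neighbours $v$ satisfy $\|y(u)-y(v)\|_\infty\le1$. By Lemma 2, with probability at least $1-2\epsilon/3$, the anchor $u$ reads itself and all its neighbours.

Let $X$ be the number of other anchors that $u$ reads. By Lemma 6(b) and Lemma 11 with $\nu=(n/k)^{1/d'}$,

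$$\max_x\sum_{v\ne x}\kappa\big(s(\rho_G(x,v))\big)=O\big(\Lambda^{(d'-\chi)_+}\log^{O(1)}(2\Lambda)\big).$$

Let $\Gamma\ge1$ be this bound multiplied by the constant in Lemma 3.

Condition on the shifts $U_{ji}$. Consider distinct anchors $v_0=u,v_1,\dots,v_t$, and reveal their signatures in order. By Lemmas 7 and 3, the conditional probability that $u$ reads $v_i$ is $O(\kappa(s(h_i)))$, where $h_i$ is the graph distance from $v_i$ to its nearest predecessor. There are $i$ predecessors, so these bounds sum over $v_i$ to at most $i\Gamma$.

Summing successively over $v_t,\dots,v_1$ gives $\mathbb E\binom Xt\le\Gamma^t$. Since $\binom xt\ge(x/t)^t$ for $x\ge t$,

$$\Pr(X\ge2t\Gamma)\le2^{-t}.$$

Take $t=\lceil\log_2(3/\epsilon)\rceil$. Call $u$ *sound* if it reads itself and all its neighbours, and $X<2t\Gamma$. Each anchor is sound with probability at least $1-\epsilon$. By Lemma 6, a regular query $q$ routed to a sound anchor reads all of $\mathcal N(q)$, using at most $C'k(2t\Gamma+1)$ entries. We take this as the cost bound.

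If $\epsilon<k/(2n)$, use the construction for failure probability $k/(2n)$, which does not increase $\Lambda$. With probability at least $1/2$, all anchors are sound. Resampling until this happens gives an index with no failures on regular queries. Admissibility, the signatures and soundness can all be computed in polynomial time. ∎

### Proof of Theorem 9

Let $F$ be the largest number of times an integer is taken, and let $Z$ be the number of stars.

**(a)** A cube without a star has at most $M$ labels. At most $2^dZ$ cubes have a star, and each has at most $M+1$ labels. Lemma 13 gives

$$c_d\le2^d\big(FN^{M-1-d}+ZN^{M-d}\big).$$

For small $c$, the term involving $Z$ is at most $c_d/2$, and the claim follows.

**(b)** For each unit cube $Q$, fix a set $T(Q)$ of at most $M$ integers such that the pairs $\{t,t+1\}$, $t\in T(Q)$, cover its integer values and each pair contains one of them. Put

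$$p=\lceil\ln((M+1)N^d)\rceil,\qquad R=44M(M+1)pN.$$

For $u\in\mathbb Z$, *block* $u$ consists of the integers in $[uR,(u+1)R)$. A cube $Q$ *touches* block $u$ if $T(Q)$ meets it, and touches $*$ if it has a starred corner. Each cube touches at most $M+1$ elements of $\mathbb Z\cup\{*\}$.

Choose one *cut* $t_u$ in each block, and let $h(Q)$ be the number of cuts in $T(Q)$. Define the weights

$$\omega_0(Q)=\begin{cases}N^{M-d}&\text{if }Q\text{ touches }*,\\ N^{M-1-d}&\text{otherwise,}\end{cases}\qquad\omega(Q)=\omega_0(Q)N^{h(Q)}.$$

For $u\in\mathbb Z\cup\{*\}$, let $W_u$ and $W_u^0$ be the sums of $\omega$ and $\omega_0$ over the cubes touching $u$. At most $e^p$ of the $W_u$ are nonzero, and

$$W_u^0\le2^d\big((R+1)FN^{M-1-d}+ZN^{M-d}\big).\tag{1}$$

*Every choice of cuts makes some $W_u$ large.* Relabel $x$ by $u$ when $t_{u-1}<\phi(x)\le t_u$, and keep the stars. A pair $\{t,t+1\}$ receives two labels only if $t$ is a cut. So the new labelling satisfies $N^{m(Q)-1-d}\le\omega(Q)$. A cube with a corner labelled by the integer $u$ touches block $u-1$ or block $u$. Lemma 13 therefore gives

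$$\max_uW_u\ge c_d/2.\tag{2}$$

*Some choice of cuts keeps every $W_u$ small.* Choose the cuts to minimize $\Psi=\sum_uW_u^p$. Let $\omega_{uv}$ be the total weight of the cubes touching both $u$ and $v$, so that $\sum_v\omega_{uv}\le(M+1)W_u$.

Consider moving the cut of block $v$ to position $t$. Deleting the old cut lowers $W_u$ by $\ell_{uv}$, and inserting the new one raises it by at most $g_{uv}(t)$, where

$$\ell_{uv}=\Big(1-\frac1N\Big)\sum_{\substack{Q\text{ touches }u\\ t_v\in T(Q)}}\omega(Q),\qquad g_{uv}(t)=N\sum_{\substack{Q\text{ touches }u\\ t\in T(Q)}}\omega(Q).$$

Note that $g_{uv}(t)\le g_{vv}(t)$.

Put $\theta=MN/R$. If $t$ is uniform in block $v$, then $\mathbb E\,g_{uv}(t)\le\theta\omega_{uv}$. Since $p\theta\le1/2$, Markov's inequality shows that at least half the positions satisfy $g_{vv}(t)\le W_v/p$. Draw $t$ uniformly from these positions, so that $\mathbb E\,g_{uv}(t)\le2\theta\omega_{uv}$. For each of them,

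$$\begin{aligned}(W_u-\ell_{uv}+g_{uv})^p&\le(W_u-\ell_{uv})^p+p\,g_{uv}(W_u+W_v/p)^{p-1}\\&\le W_u^p-\ell_{uv}W_u^{p-1}+ep\,g_{uv}\big(W_u^{p-1}+W_v^{p-1}\big).\end{aligned}$$

No move decreases $\Psi$. Summing over $u$, taking expectations and then summing over blocks $v$ gives

$$\sum_{u,v}\ell_{uv}W_u^{p-1}\le2ep\theta\sum_{u,v}\omega_{uv}\big(W_u^{p-1}+W_v^{p-1}\big)\le4e(M+1)p\theta\,\Psi\le\Psi/4.$$

Every cube with $h(Q)\ge1$ that touches $u$ contributes at least half its weight to $\sum_v\ell_{uv}$. The other cubes touching $u$ have total weight at most $W_u^0$. Thus $\sum_v\ell_{uv}\ge(W_u-W_u^0)/2$. Substituting and applying Hölder's inequality,

$$\Psi\le2\sum_uW_u^0W_u^{p-1}\le2\|W^0\|_p\|W\|_p^{p-1}.$$

Hence $\max_uW_u\le\|W\|_p\le2\|W^0\|_p\le2e\max_uW_u^0$.

Combining this with (1) and (2), and taking $c$ small, yields $F=\Omega(N^{d-M+1}/R)=\Omega(N^{d-M}/\log N)$. ∎

### Proof of Theorem 10

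Each $q\in D$ lies in a subgrid with $\lceil k^{1/d}\rceil$ points per side, so $r_k(q)\le2\sqrt d\,k^{1/d}$. A ball of radius $r$ contains at most $(2r+1)^d$ grid points, which proves regularity.

Fix the randomness of the index so that it misses at most $\epsilon kn$ neighbours in total over all queries in $D$. Let $w$ be its cost. Since $w\ge k/2$, we may assume that $\Lambda$ exceeds a large constant.

*Boxes.* Put $K=4(M+1)$ and $A=3dM(M+1)^2$. Let $\sigma$ be the largest integer with $(3\sqrt d\,A\sigma)^d<k$. For large $k_0$, we have $\sigma\ge1$ and $\sigma^d=\Theta(k)$. Consider the boxes

$$D_x=\sigma x+\{0,\dots,A\sigma-1\}^d\subseteq D.$$

Their indices $x\in\mathbb Z^d$ form a grid of side $\Theta((n/k)^{1/d})$, and each data point lies in at most $A^d$ boxes. If $p,q\in D_x$, the choice of $\sigma$ gives $\rho(p,q)<r_k(q)$. So $p$ is a true neighbour of $q$ under every tie-breaking rule.

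Call $x$ *bad* if $q$ fails to read $p$ for more than a $1/K$ fraction of the pairs $(q,p)\in D_x^2$, and *good* otherwise. A bad box contains $\Omega(k^2)$ missed pairs, so there are $O(\epsilon n/k)$ bad indices.

Let $N=\lfloor c'\Lambda\rfloor$ for a small constant $c'$. By averaging over disjoint translates of $\{0,\dots,N\}^d$, one of them contains $O(\epsilon N^d)$ bad indices. Since $\epsilon N^M\le c'^M$, this is at most $cN^{d-M}$, with $c$ from Theorem 9. We work in that translate and set $\phi(x)=*$ for bad $x$.

*Every good box has a heavy window.* A *window* is an interval of $Kw$ consecutive positions, possibly extending beyond the array. For a window $I$, define:

- $\mu_x(I)$, the average over $q\in D_x$ of the number of scans of $q$ contained in $I$;
- $\nu_x(I)$, the average over $p\in D_x$ of the number of copies of $p$ in $I$.

For any family of disjoint windows, the Cauchy–Schwarz inequality gives

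$$\sum_I\sqrt{\mu_x(I)\nu_x(I)}\le\sqrt{ab}=\sqrt M.\tag{3}$$

Tile the positions by windows with a uniformly random offset. Each scan is split with probability less than $1/K$. For good $x$, some offset therefore gives $\sum_I\mu_x(I)\nu_x(I)\ge1-2/K$. Together with (3), this yields a window $I_x$ with

$$\mu_x(I_x)\nu_x(I_x)\ge\frac{(1-2/K)^2}{M}=\frac{(M+1/2)^2}{M(M+1)^2}\ge\frac1{M+1}.\tag{4}$$

Set $\phi(x)=\lfloor(\min I_x)/(Kw)\rfloor$.

*The values on a unit cube are covered by $M$ pairs.* Let $x$ and $x'$ be corners of one unit cube, with $x$ good. Their boxes differ in at most a $d/A$ fraction of their points. So $|\mu_x-\mu_{x'}|\le ad/A$ and $|\nu_x-\nu_{x'}|\le bd/A$ on every window, and

$$\mu_{x'}(I_x)\nu_{x'}(I_x)\ge\frac1{M+1}-\frac{2Md}{A}>\frac{M}{(M+1)^2}.$$

Applying (3) at $x'$ shows that no $M+1$ of the windows chosen on this cube are pairwise disjoint.

Repeatedly take the leftmost remaining window and remove all windows that meet it. This stops within $M$ rounds. The left endpoints removed in one round differ by less than $Kw$, so their values of $\phi$ lie in one pair $\{t,t+1\}$.

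*No value is taken often.* If $\phi(x)=t$, then $I_x\subseteq[tKw,(t+2)Kw)$. By (4), $\nu_x(I_x)\ge1/(a(M+1))$, so this range holds at least $(A\sigma)^d/(a(M+1))$ copies of points of $D_x$. The range has $2Kw$ positions, and each point lies in at most $A^d$ boxes. Thus $t$ is taken at most $2Ka(M+1)w/\sigma^d=O(w/k)$ times. Theorem 9(b) gives $w=\Omega(kN^{d-M}/\log N)$.

*Partition indices.* Repeat the argument with buckets in place of windows. No scan is split, so (4) holds for some bucket $I_x$. Let $\phi(x)$ be its serial number. Distinct buckets are disjoint, so each unit cube carries at most $M$ integer values. A chosen bucket is read by some query and hence has at most $w$ entries, so each value is again taken $O(w/k)$ times. Theorem 9(a) gives $w=\Omega(kN^{d-M+1})$.

Since $N=\Theta(\Lambda)$ and $M=ab$, both bounds follow. ∎
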